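\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,noend]{algorithm2e}
\title{Complexity of Ptolemy Flips in Discrete Conformal Equivalence:
Exponential in the Worst Order, Quadratic with a Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\cA}{{\cal A}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\newtheorem{thm}{Theorem}
\begin{document}
\maketitle

\section{Flip algorithm with unrestricted order}
Before each evaluation of its gradient, the Newton method of \cite{Campen}
calls the flip algorithm of Weeks \cite{Weeks}:

\begin{algorithm}[h!]
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{:}{}
\Fn{\textsc{MakeDelaunay}$(T,\ell,u)$}{
 \While{some edge of $T$ is violated for $u$}{
   flip any violated edge\tcp*{new length by Ptolemy}
 }
 \Return $(T,\ell)$\;
}
\caption{Flips in unrestricted order\label{alg:any}}
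\end{algorithm}

Here $T$ is a triangulation of a closed connected oriented surface, with $N$
vertices and $F$ triangles. Loops, multiple edges and self-glued triangles are
allowed. The positive edge lengths $\ell$ are the $\lambda$-lengths of a
hyperbolic surface $X$ with a cusp and a horocycle at each vertex
\cite{Penner}. In the universal cover of $X$, any two vertices $p,q$ have a
length $\ell_{pq}$, and vertices $p,r,q,s$ in cyclic order satisfy Ptolemy's
relation
\[
\ell_{pq}\ell_{rs}=\ell_{pr}\ell_{qs}+\ell_{ps}\ell_{qr}.
\]
A flip replaces the common edge $pq$ of triangles $prq$ and $pqs$ by $rs$.

Scale factors $u\in\mathbb R^N$ multiply $\ell_{pq}$ by $e^{(u_p+u_q)/2}$. We
keep $\ell$ unscaled and use the \emph{weights} $w_i=e^{-u_i}$, in which the
Delaunay test is linear \cite{JLS}. Clearing denominators in
\cite[Eq.~(4)]{Campen}, the edge $pq$ is \emph{violated} if
\begin{equation}\label{eq:test}
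\ell_{rs}\left(w_p\ell_{qr}\ell_{qs}+w_q\ell_{pr}\ell_{ps}\right)<
\ell_{pq}\left(w_r\ell_{ps}\ell_{qs}+w_s\ell_{pr}\ell_{qr}\right).
\end{equation}
A triangulation without violated edges is \emph{Delaunay for $u$}.

Zorin's convergence analysis \cite{Zorin} counts Newton iterations, and does
not include the cost of this loop. The loop terminates in any order
\cite[Theorem 4.8]{Springborn}. From an arbitrary triangulation its length is
unbounded, because the flip graph has infinite diameter. Inside the Newton
method, however, it starts from a triangulation that is Delaunay for the
previous scale factors. Springborn \cite[Remark 4.9(iv)]{Springborn} posed the
problem of bounding the number of flips in this situation.

It is known that only finitely many Delaunay triangulations occur as $u$ varies
\cite{Akiyoshi}, that they are organized by a secondary polyhedron \cite{JLS},
and that finitely many flip events occur along a straight path in $u$
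\cite{Wu}, \cite[Sec.~3.3]{Campen}. For points in the plane, every order of
Delaunay flips takes $O(N^2)$ steps \cite[Ch.~1]{Edelsbrunner}. For points on
flat tori and closed hyperbolic surfaces, there are bounds that depend on the
geometry \cite{DST}.

We show that in Springborn's situation no polynomial bound holds for all
orders, and that a suitable schedule of flips gives a quadratic bound.
\begin{itemize}
\item After a large change of one scale factor, the worst order takes
$2^{\Omega(N)}$ flips on certain spheres with acute triangles, and
$2^{\Omega(\sqrt N)}$ flips on the \emph{regular equilateral torus}. On the
torus, for suitable target angles, this can happen in the first line search of
the Newton method (Theorem~\ref{th:meshes}).
\item For every mesh and every change of scale factors, an explicit schedule
turns the old Delaunay triangulation into a new one with at most
$\frac32F(F+2)$ flips, in exact arithmetic (Theorem~\ref{th:schedule}).
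\end{itemize}
We first give a general condition for exponentially long runs, and then verify
it for specific meshes.

\paragraph{Strips and corridors.}
A \emph{strip} is a sequence of triangles, each entered through one side and
left through another, through which the next triangle is entered. These sides
are its \emph{rungs}. Looking in the direction of travel, we mark left by $-$
and right by $+$.

Let $v^-v^+$ be a lifted rung of length 1. For vertices $p,r$ behind it and $q$
on or beyond it, put $x(p)=(\ell_{pv^-},\ell_{pv^+})$ and
$y(q)=(\ell_{qv^+},\ell_{qv^-})$, with $\ell_{vv}=0$. Ptolemy's relation gives
\begin{equation}\label{eq:lengths}
\ell_{pq}=y(q)\cdot x(p),\qquad \ell_{pr}=|\det(x(p),x(r))|.
\end{equation}
Thus a strip whose first and last rungs have length 1 acts on $x$ by a matrix.
Its rows are the vectors $y$ of the left and right endpoints of the last rung.
A unit equilateral triangle acts by
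\[
L=\mat1011\quad\text{or}\quad R=\mat1101,
\]
according to whether its two rungs share the left or the right endpoint. The
\emph{slope} of a nonnegative vector $x$ is $x_2/x_1$, and $|x|=x_1+x_2$.

A \emph{corridor of order $n$} is an embedded disk in the mesh made of the
following pieces, in this order: a triangle with a vertex $a$, a strip
$\Sigma_0$ starting at the side opposite $a$, a hexagon, a strip $\Sigma_1$,
\dots, a hexagon, a strip $\Sigma_n$. The $k$-th hexagon consists of six unit
equilateral triangles around a vertex $z_k$, and is entered and left through
opposite sides. The first and last rungs of each strip have length 1.

Let $S_k$ be the matrix of $\Sigma_k$. The last rung of $\Sigma_{k-1}$ is the
\emph{gate} $e_k=b_k^-b_k^+$, for $1\le k\le n+1$. The routes through a hexagon
on the left and on the right of its center have the matrices
\[
M^-=LRRL=\mat3243,\qquad M^+=RLLR=\mat3423.
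\]
We write $f_0=0$, $f_1=f_2=1,\dots$ for the Fibonacci numbers.

\begin{thm}\label{th:general}
Suppose the mesh contains a corridor of order $n\ge1$, and there are
$\gamma_1,\dots,\gamma_{n+1}\in(0,1]$ such that, for $1\le k\le n$, the slope
$\xi$ of each column of $S_{k-1}$ and the slope $\eta$ of each row of $S_k$
satisfy
\begin{equation}\label{eq:tie}
\xi,\eta\in[1,3],\qquad 24\gamma_{k+1}\le(-1)^k(\xi-\eta)\le\gamma_k .
\end{equation}
Then there is $U$ such that, whenever $u_j\ge u_a+U$ for all $j\ne a$, some run
of Algorithm~\ref{alg:any} makes at least $f_{n+1}$ flips.

Suppose also that the sides of the first triangle, and the lengths between
vertices of any one lifted strip, are integer multiples of $2^{-h}$ and at most
$2^h$, for an integer $h\ge1$. Then one can take $U=O(nh)$.
\end{thm}

\begin{proof}
Until the last step we use the limiting weights $w_a=1$ and $w_j=0$ for
$j\ne a$. The lifts of $a$ are \emph{heavy}, and all other vertices are
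\emph{light}. A flip is \emph{admissible} if it removes a violated edge. We
only flip edges in the interior of the corridor. There are four steps.
\begin{enumerate}
\item We show that the two routes around each $z_k$ are nearly tied.
\item When the route from $a$ to a gate improves, the edges passing through the
gate can be transferred to the new route. We show that one transfer at $e_k$
can contain two at $e_{k+1}$: first to the longer route around $z_k$, then to
the shorter one. This recursion is in the spirit of the exponential examples
for label-correcting shortest path algorithms \cite{SW}.
\item We reach such a transfer from the initial mesh.
\item We pass to positive weights.
\end{enumerate}

\paragraph{Admissible flips and near ties.}
If $p,q$ are light and $r$ is heavy, the flip of $pq$ is admissible by
\eqref{eq:test}. We call it an \emph{advance}.

If $p$ and $r$ are heavy, we call the flip a \emph{slide} from $p$ to $r$. It
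replaces $prq,pqs$ by $rqs,prs$. So the triangle on $pr$ moves one position
along the fan at $p$, and the triangle it passes is reattached to $r$. Put
$\theta_v=\ell_{rv}/\ell_{pv}$. Dropping the term with $w_s$ in \eqref{eq:test}
and dividing by $\ell_{pq}\ell_{ps}\ell_{qs}$, we see that a slide is
admissible if
\begin{equation}\label{eq:slide}
\theta_q\theta_s+w_q\,\frac{\ell_{rs}}{\ell_{qs}}\,
\frac{\ell_{pr}}{\ell_{pq}}<1 .
\end{equation}

A \emph{source} at $e_k$ is a lift of $a$ reached from a fixed lift of $e_k$ by
following the corridor backward, choosing one of the two routes in each earlier
hexagon. Its vector $x$ at $e_k$ is a positive combination of the columns of
$S_{k-1}$. For $k\le n$ its slope therefore satisfies \eqref{eq:tie}. In
particular, the slopes of two sources $p,r$ differ by at most $\gamma_k$, and
\begin{equation}\label{eq:close}
\ell_{pr}\le\gamma_k|x(p)|\,|x(r)| .
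\end{equation}
We say that $r$ \emph{beats} $p$ at $e_k$ if $x(r)\le e^{-\gamma_k}x(p)$ in
both components.

A source $p$ at $e_k$ gives two sources $p^\pm$ at $e_{k+1}$, with vectors
$S_kM^\pm x(p)$. If $x$ has slope $\xi$ and $y$ has slope $\eta$, then
\begin{equation}\label{eq:routes}
\begin{split}
y\cdot M^+x&=x_1y_1\,(3+4\xi+2\eta+3\xi\eta),\\
y\cdot M^-x&=x_1y_1\,(3+2\xi+4\eta+3\xi\eta).
\end{split}
\end{equation}
Take $x=x(p)$ and let $y$ be a row of $S_k$. The two brackets lie in $[12,48]$
and differ by $2(\xi-\eta)$. By \eqref{eq:tie}, the logarithm of their ratio
has absolute value in $[\gamma_{k+1},\gamma_k/6]$.

Call $+$ the \emph{short side} at $k$ if $k$ is odd, and $-$ if $k$ is even.
The other side is the \emph{long side}. Since
$\gamma_k-\gamma_k/6\ge\gamma_{k+1}$, we have, with $\sigma$ the short side,
\begin{equation}\label{eq:beats}
\begin{split}
&p^{\sigma}\text{ beats }p^{-\sigma}\text{ at }e_{k+1};\\
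&\text{if $r$ beats $p$ at $e_k$, then both $r^-$ and $r^+$ beat
$p^\sigma$ at $e_{k+1}$.}
\end{split}
\end{equation}

\paragraph{Transfers.}
For a source $p$ at $e_k$, consider the triangle $pb_k^-b_k^+$ together with
the part of the corridor beyond $e_k$. We define a triangulation $T_k(p)$ of
this region. For $k=n+1$ it is the single triangle. For $k\le n$, with short
side $\sigma$, it consists of
\begin{itemize}
\item the \emph{left fan} of triangles joining $p$, along the left route, to
the boundary edges between $b_k^-$ and $b_{k+1}^-$, and the analogous
\emph{right fan};
\item the self-glued triangle with inner edge $pz_k$, bounded by the loop
$p^-p^+$ around $z_k$;
\item the triangle $p^-p^+b_{k+1}^{-\sigma}$ and the triangulation
$T_{k+1}(p^\sigma)$.
\end{itemize}

\emph{Claim. Let $r$ beat $p$ at $e_k$. Suppose the current triangulation
contains $T_k(p)$ and, adjacent to it along $pb_k^\tau$, the triangle
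$prb_k^\tau$, where $\tau$ is a side. Then admissible flips inside their union
turn it into $T_k(r)$ and the triangle $prb_k^{-\tau}$. This can be done with
at least $f_{n+3-k}$ flips if $\tau$ is the long side at $k$, and with at least
$f_{n+2-k}$ flips otherwise.}

We call this a \emph{transfer from side $\tau$}, and use downward induction on
$k$. The estimates used below are symmetric in left and right, so assume
$\tau=-$. By \eqref{eq:lengths}, $\theta_v\le e^{-\gamma_k}$ for every $v$ on
or beyond the lifted gate. Hence a slide from $p$ to $r$ with such vertices
$q,s$ is admissible whenever $q$ is light. This allows us to slide through both
fans. It also settles the case $k=n+1$, where the transfer is one slide.

Let $k\le n$. We first explain how to pass the loop. Suppose its outer triangle
is $p^-p^+c$, where $c$ is an endpoint of $e_{k+1}$, and the moving triangle
has arrived next to it.

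Let $z$ be the lift of $z_k$ adjacent to the lifted gate. Let $p_i,r_i,c_i$ be
successive translates under the deck transformations fixing $z$. They are
numbered so that $p_0=p$, $r_0=r$, the left route from $p$ leads to $c_{-1}$,
and the right route leads to $c_0$. The cyclic order is
\[
z,\ p_{-1},\ c_{-1},\ r_0,\ p_0,\ c_0,\ r_1,\ p_1 .
\]
Seen from $c_0$, the vertices $p_0,r_0$ are $p^+,r^+$, and $p_1,r_1$ are
$p^-,r^-$. Starting with the triangle $prc_{-1}$, make four slides from $p$ to
$r$, with
\begin{equation}\label{eq:four}
(q,s)=(c_{-1},p_{-1}),\quad(p_{-1},z),\quad(z,r_1),\quad(r_1,c_0).
\end{equation}
The third slide passes $p_0zr_1$, a translate of the triangle $p_{-1}zr_0$ made
by the second, and produces the self-glued triangle of $T_k(r)$. The fourth
passes $p_0r_1c_0=p^+r^-c$, a translate of the triangle $p_{-1}r_0c_{-1}$ made
by the first. It produces $r^+r^-c$ and $prc_0$.

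The first and third slides have $q$ light, so they are admissible. For the
other two, we use
\[
\det(M^+x,M^-x')=6x_1x_1'+5x_1x_2'+7x_2x_1'+6x_2x_2'\ge5|x|\,|x'| .
\]
With $x=x(p)$, the left side is $\ell_{pq}$ if we take $x'=x(p)$ for the second
slide and $x'=x(r)$ for the fourth. In both cases
$\ell_{pr}/\ell_{pq}\le\gamma_k/5$ by \eqref{eq:close}.

In the second slide, $\ell_{rs}/\ell_{qs}=|x(r)|/|x(p)|<1$. In the fourth,
$\ell_{rs}/\ell_{qs}$ is the ratio of the lengths from $r$ to $c$ along the
right and left routes. It is at most 2, because $M^\pm\le2M^\mp$ entrywise. So
the left side of \eqref{eq:slide} is at most $e^{-2\gamma_k}+2\gamma_k/5$,
which is less than 1 for $0<\gamma_k\le1$. The estimate for the fourth slide
holds for either endpoint $c$ of $e_{k+1}$, whichever was used in the first.

\emph{Case 1: left is the short side at $k$.} Slide through the left fan. The
moving triangle is now $p^-r^-b_{k+1}^-$, adjacent to $T_{k+1}(p^-)$. By
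\eqref{eq:beats} and induction, a transfer gives $T_{k+1}(r^-)$ and
$p^-r^-b_{k+1}^+$. Make the slides \eqref{eq:four} with $c=b_{k+1}^+$, and
slide through the right fan. The result is $T_k(r)$ and $prb_k^+$. Left is the
long side at $k+1$, so we have made at least $f_{n+2-k}$ flips.

\emph{Case 2: left is the long side at $k$.} Slide through the left fan, and
make the first three slides of \eqref{eq:four} with $c=b_{k+1}^-$. The triangle
$p^+r^-b_{k+1}^-$ is now adjacent to $T_{k+1}(p^+)$. Since $r^-$ beats $p^+$, a
transfer from the left gives $T_{k+1}(r^-)$ and $p^+r^-b_{k+1}^+$.

Make the fourth slide with $c=b_{k+1}^+$. It produces $r^+r^-b_{k+1}^+$,
adjacent to $T_{k+1}(r^-)$. Since $r^+$ beats $r^-$, a transfer from the right
gives $T_{k+1}(r^+)$ and $r^-r^+b_{k+1}^-$. Sliding through the right fan, we
obtain $T_k(r)$ and $prb_k^+$. There was one transfer from each side at $k+1$,
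so we have made at least $f_{n+1-k}+f_{n+2-k}=f_{n+3-k}$ flips. This proves the
claim.

\paragraph{Starting from the initial mesh.}
Suppose the current triangulation contains $pb_k^-b_k^+$ and the original
triangles beyond $e_k$. We show by downward induction that admissible flips
produce $T_k(p)$. For $k=n+1$ there is nothing to do. Let $k\le n$ and suppose
the short side is $+$; the other case is the mirror image. Let $v^-v^+$ be the
first rung of $\Sigma_k$.

Flip $e_k$. Then flip, in order, the three edges from $z_k$ to the left
vertices of the hexagon, the first two edges to its right vertices, and finally
$z_kv^+$. All these flips are advances. They produce the self-glued triangle
and the triangles $p^-p^+v^+$ and $p^-v^-v^+$. Next, advance through the rungs
of $\Sigma_k$ other than $e_{k+1}$. This joins $p^-$ to all vertices of
$\Sigma_k$. By induction we can now produce $T_{k+1}(p^-)$.

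The slope of $y(q)$ increases from $0$ to $\infty$ as $q$ runs along the
boundary of the lifted strip from $v^-$ to $v^+$. Indeed, in the half-plane
model with $v^-=0$ and $v^+=\infty$ it is proportional to $|q|$. By
\eqref{eq:tie}, this slope exceeds that of $x(p)$ at $q=b_{k+1}^+$, and hence
on the whole right boundary. There
\[
\ell_{p^+q}-\ell_{p^-q}=2\left(y_1(q)x_2(p)-y_2(q)x_1(p)\right)<0 .
\]
So the slides from $p^-$ to $p^+$ along the right boundary are admissible. They
lead to the triangle $p^-p^+b_{k+1}^+$. As $p^+$ beats $p^-$, a transfer from
the right completes $T_k(p)$. This is the long side at $k+1$, so the transfer
can be made with at least $f_{n+2-k}$ flips.

In the initial mesh, advance from $a$ through $\Sigma_0$ up to $e_1$, and apply
this construction with $k=1$. We obtain at least $f_{n+1}$ admissible flips.

\paragraph{Positive weights.}
Only finitely many strict inequalities \eqref{eq:test} were used. They persist
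if $w_a=1$ and all other weights are at most $e^{-U}$, for $U$ large enough.
Since \eqref{eq:test} is homogeneous in $w$, our sequence is the beginning of a
run of Algorithm~\ref{alg:any} for every $u$ in the statement.

Under the additional assumption, \eqref{eq:lengths} shows that all lengths in
the sequence are integer multiples of $1/B$ and at most $B$, for an integer
$B=2^{O(nh)}$. With the limiting weights, the two sides of \eqref{eq:test} then
differ by at least $B^{-3}$. The light vertices add at most $2B^3e^{-U}$ to the
left side. So $U=\log(3B^6)=O(nh)$ suffices.
\end{proof}

The \emph{equilateral torus} with $N=m^2$ vertices is the quotient of the unit
equilateral triangulation of the plane by $m$ times its lattice of vertices.
All meshes in the next theorem have acute triangles, so they are Delaunay for
$u=0$.

\begin{thm}\label{th:meshes}
\begin{enumerate}
\item[(a)] There is a constant $C$ such that, for every $n\ge1$, there is a
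triangulated sphere with $N=9n+8$ vertices, acute triangles and edge lengths of
$O(n)$ bits, and a vertex $a$, with the following property. If
$u_j\ge u_a+Cn^2$ for all $j\ne a$, then some run of Algorithm~\ref{alg:any}
makes at least $f_{n+1}$ flips.
\item[(b)] Let $a$ be a vertex of the equilateral torus with $N=m^2$ vertices,
where $m$ is sufficiently large. If $u_j\ge u_a+N/3$ for all $j\ne a$, then
some run of Algorithm~\ref{alg:any} makes $2^{\Omega(\sqrt N)}$ flips.
\item[(c)] On this torus, prescribe the angle $(N+1)\pi$ at $a$ and $\pi$ at
every other vertex. Let $d$ be the Newton direction at $u=0$. Then $d/2$ and
$d$, the points tested first by the line search of \cite{Zorin}, both satisfy
the hypothesis of (b).
\end{enumerate}
\end{thm}

\begin{proof}
For (a) and (b), we construct corridors that satisfy \eqref{eq:tie} and have
$h=O(n)$.

\paragraph{The spheres.}
Put $\gamma_k=64^{-k}$ and $K=2\cdot8^n$. Put $\mu_0=1$ and
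$\mu_k=1-\frac34(-1)^k\gamma_k$ for $k\ge1$. The strip $\Sigma_k$ has four
triangles. The first has two unit rungs sharing the right endpoint, and third
side $\mu_k$. The next two have sides $1,K,K$, and form a quadrilateral with
opposite unit sides. Its diagonal runs from the left end of its first rung to
the right end of its last. The fourth is a unit equilateral triangle with
matrix $L$. Thus
\[
S_k=L\mat{K+1/K}{K}{K}{K}\mat1{\mu_k}01 .
\]
The rows and columns of the middle matrix have slopes in $[1-K^{-2},1]$. Hence
$\xi\in[2-K^{-2},2]$ and $\eta\in[1+\mu_k-K^{-2},1+\mu_k]$. For $k\le n$ we
have $K^{-2}\le\gamma_k/4$, so $(-1)^k(\xi-\eta)\in[\gamma_k/2,\gamma_k]$. This
gives \eqref{eq:tie}.

Take the first triangle to be unit equilateral. The corridor has $9n+7$
vertices. Close it to a sphere by joining all its boundary vertices to one new
vertex with edges of length $K$. All triangles are acute. The lengths within a
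strip are dyadic numbers of $O(n)$ bits, so Theorem~\ref{th:general} proves
(a).

\paragraph{The torus.}
Draw the lattice with horizontal rows of triangles. A hexagon occupies two
rows. We enter it from the west along the lower row, and leave it to the east
along the upper row. Let $W_j=LRL\cdots$ be the alternating product of $j$
factors.

For $1\le k\le n$, let $\Sigma_k$ cross its first $J=9n+4$ triangles along the
row, from one slanted side to the other. Their matrices are $R,L,R,\dots$, so
the product $S_k^T$ begins with $W_J$. Let $\Sigma_{k-1}$ cross its last
$j=9k+1$ triangles in the same way, and enter the preceding triangle of that
row through its horizontal side. Then $S_{k-1}$ begins with $W_j$, followed by
the letter that breaks the alternation.

On slopes, $L$ and $R$ act by $\xi\mapsto1+\xi$ and $\xi\mapsto\xi/(1+\xi)$.
Put $\kappa_i=f_{i+1}/f_i$. By induction, $W_i$ maps $[0,\infty]$ onto the
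interval between $\kappa_{i-1}$ and $\kappa_i$, and the next letter selects one
of the two parts into which $\kappa_{i+1}$ cuts this interval. So $\eta$ lies
between $\kappa_{J-1}$ and $\kappa_J$, and $\xi$ lies between $\kappa_{j-1}$
and $\kappa_{j+1}$.

Let $\varphi$ be the golden ratio. From
$\kappa_i-\varphi=(-1)^i\varphi^{-i}/f_i$ and
$\varphi^{i-2}\le f_i\le\varphi^{i-1}$, we get
\[
\varphi^{-18k-3}\le(-1)^k(\xi-\varphi)\le\varphi^{2-18k},\qquad
|\eta-\varphi|\le\varphi^{-18k-4}.
\]
Therefore $(-1)^k(\xi-\eta)\in[\varphi^{-18k-5},\varphi^{3-18k}]$. Since
$\varphi^{10}>24$, condition \eqref{eq:tie} holds with
$\gamma_k=\varphi^{3-18k}$, whatever the remaining parts of the strips are.

Each hexagon, with its two prescribed pieces of strips, occupies two rows and
has width $O(n)$. Place these $n$ blocks one above another, ten rows apart.
Join the east end of each block to the entrance of the next by a strip of
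$O(n)$ triangles running back through the free rows. Attach the first triangle
at the entrance of the first block.

This corridor fits in a lattice rhombus of side $O(n)$. The lengths within a
strip are integers of size at most $2^{O(n)}$, so $U=O(n^2)$. Take
$n=\lfloor\varepsilon m\rfloor$, with an absolute constant $\varepsilon>0$ so
small that the corridor embeds in the torus and $U\le N/3$. Translate it to
start at $a$. This proves (b).

\paragraph{The first Newton step.}
The target angles are positive and sum to $2\pi N$, as Gauss--Bonnet requires.
The gradient is the target angle minus the current angle, and the Hessian is
the cotangent Laplacian \cite{Campen}. So the Newton equation is
\[
\frac1{\sqrt3}\sum_{j\sim i}(d_i-d_j)=
\begin{cases}\pi,&i\ne a,\\-(N-1)\pi,&i=a.\end{cases}
\]
At each $i\ne a$, the value $d_i$ exceeds the mean over its neighbors. Hence
$\min_{i\ne a}d_i$ is attained at a neighbor of $a$. By rotational symmetry,
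$d$ has the same value at all six neighbors of $a$. The equation at $a$ now
gives $d_j-d_a\ge\pi(N-1)/(2\sqrt3)\ge2N/3$ for all $j\ne a$, which proves (c).
\end{proof}

\section{Flip algorithm with a schedule}
Let $T$ be Delaunay for $u$, and let $u'$ be the new scale factors, with
weights $w'$. We deform the weights and flip edges as they become violated.
This is a standard way of ordering flips; see \cite{Shewchuk} and
\cite[Sec.~3.3]{Campen}. The bound below comes from the choice of the path,
\[
w(t)=\max(w,tw'),\qquad t>0,
\]
where the maximum is taken componentwise. We have $w(t)=w$ for small $t$ and
$w(t)=tw'$ for large $t$. Along this path, a point of $X$ passes directly from
its old Voronoi cell to its new one.

For each edge, the difference of the two sides of \eqref{eq:test} is a
continuous piecewise linear function of $t$ with at most four breakpoints. Call
the edge \emph{due} at time $t$ if it is violated at all times in some interval
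$(t,t+\epsilon)$.

\begin{algorithm}[h!]
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{:}{}
\Fn{\textsc{UpdateDelaunay}$(T,\ell,w,w')$}{
 $t\gets\min_i w_i/w_i'$\tcp*{here $w(t)=w$}
 \While{some edge of $T$ is due at a time $\ge t$}{
   $t\gets$ the earliest such time\tcp*{priority queue}
   flip any edge that is due at $t$\tcp*{new length by Ptolemy}
 }
 \Return $(T,\ell)$\;
}
\caption{Flips with a schedule\label{alg:schedule}}
\end{algorithm}

\begin{thm}\label{th:schedule}
Let $T$ have $F$ triangles and be Delaunay for $u$. For every $u'$,
Algorithm~\ref{alg:schedule} returns a Delaunay triangulation for $u'$ after at
most $\frac32F(F+2)$ flips. Given $w$ and $w'$, it uses $O(F^2\log F)$ exact
arithmetic operations and comparisons.
\end{thm}

\begin{proof}
We describe the edges that can occur by Voronoi cells, count them, and then
bound how often each is removed.

\paragraph{Voronoi cells.}
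For a lifted vertex $v$, let $\beta_v$ be the signed hyperbolic distance to its
horocycle, negative inside. Put $\Phi_u=\min_v(\beta_v+u_v)$, and let $V_v(u)$
be the set where $v$ attains the minimum. The cells $V_v(u)$ are convex, since
bisectors of horocycles are geodesics. The function $\Phi_u$ descends to a
1-Lipschitz function on $X$.

We use the following from \cite[Theorems 4.3 and 4.7]{Springborn}. There is a
unique decomposition of $X$ into ideal polygons such that, for each lifted
face, some point lies in the cells of exactly the vertices of that face. A
triangulation is Delaunay if and only if it refines this decomposition. In that
case, the two sides of \eqref{eq:test} are equal exactly on the edges interior
to faces.

In particular, $V_p(u)\cap V_q(u)\ne\emptyset$ for every edge $pq$ of a
Delaunay triangulation. For a violated edge of any triangulation, this
intersection is empty. To see this, we use the identity
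\begin{equation}\label{eq:linear}
\ell_{rs}\left(e^{\beta_p}\ell_{qr}\ell_{qs}
+e^{\beta_q}\ell_{pr}\ell_{ps}\right)=
\ell_{pq}\left(e^{\beta_r}\ell_{ps}\ell_{qs}
+e^{\beta_s}\ell_{pr}\ell_{qr}\right).
\end{equation}
In the half-plane model, with horocycles of diameters $D_v$, one has
$e^{\beta_v(\zeta)}=|\zeta-v|^2/(D_v\operatorname{Im}\zeta)$ and
$\ell_{pq}=|p-q|/\sqrt{D_pD_q}$. So \eqref{eq:linear} says that the third
divided difference of a quadratic polynomial vanishes. At a point of
$V_p(u)\cap V_q(u)$ we have $e^{\beta_v}\ge e^{\Phi_u}w_v$ for all $v$, with
equality for $p$ and $q$. Then \eqref{eq:linear} rules out \eqref{eq:test}.

We also recall why a run of Algorithm~\ref{alg:any} never removes the same arc
twice. The functions $e^{\beta_v}$ span a three-dimensional space, in which
they are the light cone vectors of the horocycles. Interpolate the values $w_v$
linearly on the cone over each triangle. By \eqref{eq:test} and
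\eqref{eq:linear}, flipping a violated edge raises the interpolant, strictly so
along the removed edge. The values on an edge depend only on its endpoints, so
that edge cannot return.

\paragraph{Counting arcs.}
Write $V_v=V_v(u)$, $V'_v=V_v(u')$ and $\psi=\Phi_{u'}-\Phi_u$. Let
$\cA(u,u')$ be the set of simple geodesic arcs between cusps of $X$ that have a
lift $vv'$ with $V_v\cap V'_{v'}\ne\emptyset$. We show that any two of these
arcs cross at most once.

Let $\zeta\in V_v$. Along the ray from $\zeta$ to $v$, the function $\beta_v$
decreases at unit speed, and no other $\beta$ does so on any segment. So the
ray stays in $V_v$, and its points other than $\zeta$ lie in no other cell of
$u$. Also $\Phi_u$ decreases at unit speed along it. It follows that the ray
projects to a distance-minimizing ray in $X$, and that $\psi$ is nondecreasing
along it. The same holds for $u'$, with $\psi$ nonincreasing.

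Take two arcs of $\cA(u,u')$, with lifts $v_iv_i'$ and points
$\zeta_i\in V_{v_i}\cap V'_{v_i'}$, numbered so that
$\psi(\zeta_1)\le\psi(\zeta_2)$. Let $\rho_i$ and $\rho_i'$ be the rays from
$\zeta_i$ to $v_i$ and $v_i'$. Suppose the two lifts cross. Their four
endpoints are then distinct and alternate, so $\rho_1\cup\rho_1'$ meets
$\rho_2\cup\rho_2'$ at some point $\zeta$. We claim that $\rho_1$ meets
$\rho_2'$.

If $\zeta$ lies in $\rho_1\cap\rho_2$ or in $\rho_1'\cap\rho_2'$, then it lies
in two cells of the same diagram. So $\zeta=\zeta_1=\zeta_2$, and the claim
holds.

If $\zeta\in\rho_1'\cap\rho_2$, then
$\psi(\zeta_2)\le\psi(\zeta)\le\psi(\zeta_1)$, so these values are equal. Hence
$\Phi_u$, like $\Phi_{u'}$, drops by the full distance from $\zeta_1$ to
$\zeta$. Since $\zeta\in V_{v_2}$, so does $\beta_{v_2}$. As $\rho_1'$ does not
point to $v_2$, this forces $\zeta=\zeta_1$. Symmetrically $\zeta=\zeta_2$,
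which proves the claim.

Now suppose the two arcs cross twice in $X$. Since $\psi$ is invariant, the
claim gives two different deck transformations $G_1,G_2$ such that $\rho_1$
meets both $G_1\rho_2'$ and $G_2\rho_2'$. The projections of $\rho_1$ and
$\rho_2'$ are injective, and the deck group acts freely, so the two meetings
give distinct points of $X$. Each projected ray joins these points by a
shortest segment.

Replace this segment in the first ray by that of the second. The result is
still distance-minimizing, so it has no corner, and the two segments coincide.
Lifting the segment gives $G_1=G_2$, a contradiction.

By Przytycki's theorem \cite[Theorem 1.2]{Przytycki}, a family of essential
simple arcs on a connected oriented punctured surface of Euler characteristic
$\chi<0$, pairwise non-homotopic and intersecting at most once, has at most
$2|\chi|(|\chi|+1)$ members. Here $|\chi|=F/2$, so for all $u,u'$,
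\begin{equation}\label{eq:count}
|\cA(u,u')|\le\tfrac12F(F+2).
\end{equation}

\paragraph{Counting flips.}
The triangulation in Algorithm~\ref{alg:schedule} is always Delaunay for the
current weights $w(t)$. Indeed, advancing to the earliest due time preserves
this property by continuity. A due edge then has equality in \eqref{eq:test},
so its flip only retriangulates a face of the decomposition.

Any finite sequence of flips made at one time $t$ is the beginning of a run of
Algorithm~\ref{alg:any} for $w(t+\epsilon)$, with $\epsilon$ small. So no arc
is removed twice at the same time.

The weights $w(t)$ correspond to the scale factors $\min(u,u'-\log t)$. Their
Voronoi cells are therefore
\[
\left(V_v\cap\{e^\psi\ge t\}\right)\ \cup\
\left(V'_v\cap\{e^\psi\le t\}\right).
\]
Hence the times at which the cells of $p$ and $q$ meet form the union of four
sets:
\[
\begin{gathered}
\{t: t\le e^{\psi(\zeta)}\text{ for some }\zeta\in V_p\cap V_q\},\\
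e^{\psi}(V_p\cap V'_q),\qquad e^{\psi}(V'_p\cap V_q),\\
\{t: t\ge e^{\psi(\zeta)}\text{ for some }\zeta\in V'_p\cap V'_q\}.
\end{gathered}
\]
Each set is an interval or is empty. For the middle two, this follows from
convexity of the cells.

If $pq$ is removed at time $t$, then $t$ lies in one of these intervals.
Slightly larger times lie in none of them, because $pq$ is violated at those
times. The last interval has no right endpoint, so $t$ is the right endpoint of
one of the first three. The first is nonempty only for arcs in $\cA(u,u)$, and
the next two only for arcs in $\cA(u,u')$. By \eqref{eq:count}, the number of
flips is at most
\[
|\cA(u,u)|+2|\cA(u,u')|\le\tfrac32F(F+2).
\]

When the algorithm stops, no edge is violated at any later time. In particular,
none is violated for $tw'$ with $t$ large, so $T$ is Delaunay for $u'$. A flip
changes the tests of at most five edges, and the next due time of an edge is
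found in $O(1)$ operations. With a priority queue, each flip costs $O(\log F)$.
\end{proof}

The gradient and the Hessian do not depend on which Delaunay triangulation is
used \cite{Springborn}. Replacing Algorithm~\ref{alg:any} by
Algorithm~\ref{alg:schedule} in the line search therefore leaves the Newton
iterates unchanged. Once the initial mesh is Delaunay, each evaluation in the
analysis of \cite{Zorin} then needs $O(F^2)$ flips, regardless of the edge
lengths, the target angles and the size of the step.

\paragraph{Why does the planar argument not apply?}
In both settings, an edge removed by the flip algorithm never returns. In the
plane an edge is determined by its endpoints, which gives the quadratic bound.
A Ptolemy flip does not require a convex Euclidean quadrilateral, and the
resulting edges can pass on either side of other vertices. A corridor of order
$n$ offers $2^n$ routes between the same two vertices, and
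Theorem~\ref{th:general} shows that one run can visit exponentially many of
them.

These lower bounds concern the worst order and large steps. They do not decide
whether a particular order, such as first-in first-out, is polynomial.
Algorithm~\ref{alg:schedule} avoids this question by testing edges at
intermediate weights, so the edges it flips need not be violated for $u'$
itself.

\end{document}
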